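\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{lem}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[equation]{Example}
\newcommand{\R}{{\mathbf R}}
\newcommand{\X}{{\mathbf X}}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}

\begin{document}
\title{A short proof of the subgradient formula \\ on CAT(0) cubical complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goodwin, Lewis, L\'opez-Acedo and Nicolae showed that, in a CAT(0) cubical complex, the first segment of a geodesic determines a Euclidean subgradient of the distance function on each cell containing the starting point. We give a short proof of their theorem. Once the edges at a nearby vertex serve as orthogonal coordinate axes, the result follows from one triangle comparison and the Cauchy--Schwarz inequality. The complex need not be finite.
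\end{abstract}

\noindent{\bf Key words:} CAT(0), cubical complex, distance function, subgradient

\section{Introduction: cutting planes from geodesics}
Means, medians and circumcenters are minimizers of functions built from distances to finitely many points. In a CAT(0) space these functions are convex, and general-purpose methods such as that of \cite{bacak} apply. Cubical complexes offer more structure. Their geodesics are computable \cite{ardila,hayashi}, and on each cell the problem is Euclidean, so cutting plane methods become available as soon as subgradients are.

Goodwin, Lewis, L\'opez-Acedo and Nicolae \cite[Theorem 4.5]{glln} supplied those subgradients. Suppose that a point $x$ lies in a cell $P$, and that the geodesic from $x$ to a point $a$ starts with a segment $[x,y]$ in a cell $Q$. If $z$ is the point of $P \cap Q$ closest to $y$, then their theorem amounts to saying that
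\[
\frac{x-z}{|x-y|}
\]
is a subgradient at $x$ of the distance to $a$, restricted to $P$. The same authors study directional derivatives of these functions in \cite[Section 11]{recognizing}.

The proof in \cite{glln}, which is the only earlier one known to us, embeds part of the complex in an integer lattice, using a structure theorem of Ardila, Owen and Sullivant \cite[Theorem 3.5]{ardila}. An analysis of sign patterns then identifies the metric projection of $y$ onto $P$, and leads to an inequality between three Alexandrov angles. A further lemma converts angles into distances, and the case $z=x$ is treated separately, through properties of projections onto convex sets.

We keep two ideas from that proof: bounding distances in the complex from below by Euclidean distances, and computing $z$ coordinatewise. However, we introduce coordinates only on the cells around one vertex, giving each edge there its own axis. Such coordinates exist in every cubical complex, so no structure theorem is needed. They also make $y-z$ exactly orthogonal to $P$. The sign patterns, the angle estimates, the metric projections and the separate case then all disappear, leaving the single chain of inequalities (\ref{chain}).

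The ingredients are familiar. The coordinates are those customary for tree spaces and orthant spaces \cite{billera,miller}, and Hayashi \cite{hayashi} uses truncated orthant spaces to compute geodesics between nearby points of a cubical complex. Shrinking a triangle toward a vertex is the usual way to show that the logarithm map of a CAT(0) space is nonexpansive. Our contribution is only the observation that these two devices suffice.

\section{CAT(0) cubical complexes}
Our terminology follows \cite{bridson,glln}. A {\em geodesic} in a metric space $(\X,d)$ is an isometric image of a compact interval. The space is {\em CAT(0)} if any two points are joined by a geodesic, and if two points on a geodesic triangle are never farther apart than the corresponding points on a Euclidean triangle with the same side lengths. Suppose that $p_t$ and $q_t$ lie a fraction $t \in [0,1]$ of the way along geodesics from $x$ to $p$ and from $x$ to $q$. By similarity of Euclidean triangles, the definition gives
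\begin{equation} \label{similar}
d(p_t,q_t) ~\le~ t\, d(p,q).
\end{equation}
Taking $p=q$ shows that the geodesic $[x,p]$ is unique.

A {\em cubical complex} $\X$ is a union of {\em cells}, each a copy of a Euclidean unit cube of some finite dimension. Faces of cells are cells, and two cells that meet do so in a common face. We write $|p-q|$ for the Euclidean distance within a cell. The distance $d(p,q)$ is the infimum of the sums $\sum_i |p_i-p_{i-1}|$ over all sequences $p=p_0,\ldots,p_k=q$ in which consecutive points share a cell. (We assume that such sequences exist, but make no finiteness assumption on $\X$.) Summing along sequences shows that a function that is 1-Lipschitz on every cell, for the Euclidean distance, is 1-Lipschitz on $(\X,d)$.

\subsection*{Coordinates at a vertex}
Fix a vertex $o$. Let $E$ be the set of edges containing $o$, and let $S$, the {\em star} of $o$, be the union of the cells containing $o$. Denote by $\R^E$ the space of finitely supported real vectors indexed by $E$, with the usual inner product. For finite $I \subset E$, let $[0,1]^I \subset \R^E$ be the unit cube on the axes in $I$.

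Suppose that a cell $C$ contains $o$, and let $I$ be its set of edges at $o$. Exactly one isometry from $C$ onto $[0,1]^I$ sends $o$ to $0$ and each edge in $I$ into its own axis. If a second such cell $C'$ has edge set $J$, then the face $C \cap C'$ has edge set $I \cap J$. By uniqueness, the two isometries agree on this face, and they map it onto
\[
[0,1]^{I \cap J} ~=~ [0,1]^I \cap [0,1]^J.
\]
Together, these isometries therefore identify $S$ with a subset of $\R^E$.

A cell that misses $o$ can meet a cell $[0,1]^I$ only in a face that misses $0$, and on such a face some coordinate is identically $1$. Thus:
\begin{equation} \label{far}
\mbox{if a cell misses $o$, each of its points in $S$ has a coordinate equal to $1$.}
\end{equation}

\begin{exa}[Folding three squares] \label{squares}
The planar squares
\[
P = [-1,0] \times [0,1], \qquad Q = [-1,0] \times [-1,0], \qquad R = [0,1] \times [-1,0]
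\]
form a CAT(0) cubical complex \cite[Example 2.1]{glln}. Number the edges at the origin counterclockwise, starting from the one pointing upward. In $\R^4$, the squares become $[0,1]^{\{1,2\}}$, $[0,1]^{\{2,3\}}$ and $[0,1]^{\{3,4\}}$. Each keeps its shape, but the complex is folded along the shared edges: the points $(0,1)$ and $(0,-1)$, at distance $2$ in the complex, are at distance $\sqrt{2}$ in $\R^4$.
\end{exa}

\section{Subgradients of distance functions}
The one estimate we need says that, locally, passing to coordinates cannot increase distances. It does not involve curvature.

\begin{lem} \label{local}
Let $x$ be a point of a cell $P$ in a cubical complex, and take coordinates on the star $S$ of a vertex $o$ of $P$ closest to $x$ in the Euclidean distance. Then every cell containing $x$ contains $o$, and
\[
d(p,q) ~\ge~ |p-q|
\]
for all $p,q \in S$ within Euclidean distance $\frac{1}{6}$ of $x$.
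\end{lem}

\begin{proof}
By the choice of $o$, no coordinate of $x$ exceeds $\frac{1}{2}$, so (\ref{far}) gives the first claim. For the second, define a function on the whole complex by
\[
f(s) ~=~
\begin{cases}
\min\{|s-q|,\frac{1}{3}\} & (s \in S) \\
\frac{1}{3} & (s \notin S).
\end{cases}
\]
On cells containing $o$, this function is 1-Lipschitz. On all other cells it is identically $\frac{1}{3}$, by (\ref{far}), because no coordinate of $q$ exceeds $\frac{2}{3}$. Hence $f$ is 1-Lipschitz for $d$. Since $|p-q| \le \frac{1}{3}$, we obtain $d(p,q) \ge f(p)-f(q) = |p-q|$.
\end{proof}

Now let $\X$ be a CAT(0) cubical complex. Like \cite{glln}, we use the standard fact that line segments in cells are geodesics of $\X$. The lemma confirms it: within a cell we always have $d(p,q) \le |p-q|$, so equality holds near each point, and a locally distance-preserving path in a CAT(0) space is distance-preserving \cite[Proposition II.1.4]{bridson}. In particular, lengths and angles within a cell are the same whether measured in the cube or in $\X$.

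For distinct points $x,a \in \X$, an {\em initial segment} of $[x,a]$ is a subsegment $[x,y]$, with $y \ne x$, that lies in some cell, called an {\em initial cell}. For a cell $P$, identified with a cube in $\R^n$, write $d_a^P$ for the function $d(a,\cdot)$ on $P$. Its {\em subdifferential} $\partial d_a^P(x)$ at $x \in P$ consists of the vectors $v \in \R^n$ satisfying
\[
d(a,w) ~\ge~ d(a,x) + \ip{v}{w-x} \qquad (w \in P).
\]
The following result is \cite[Theorem 4.5]{glln}.

\begin{thm}[The subgradient formula] \label{main}
Let $P \subset \R^n$ be a cell of a CAT(0) cubical complex $\X$, and let $x \in P$ and $a \in \X$. When $a=x$, the set $\partial d_a^P(x)$ contains $0$. When $a \ne x$, let $[x,y]$ be an initial segment of $[x,a]$, with initial cell $Q$, and let $z$ be the point of the face $F = P \cap Q$ closest to $y$ in the Euclidean distance on $Q$. Then
\[
v ~=~ \frac{x-z}{|x-y|} ~\in~ \partial d_a^P(x).
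\]
Here $v=0$ if $z=x$, and otherwise
\[
v ~=~ \frac{\cos(\angle yxz)}{|x-z|}\,(x-z).
\]
\end{thm}

\begin{proof}
If $a=x$, then $x$ minimizes $d_a^P$, so suppose $a \ne x$. Take the coordinates of Lemma \ref{local}. They are isometric on each cell of the star, so they affect neither $z$ nor the inequality to be proved. The lemma shows $o \in Q$, so we can write
\[
P = [0,1]^I, \qquad Q = [0,1]^J, \qquad F = [0,1]^{I \cap J}.
\]
The point $z$ results from $y$ by setting to zero the coordinates outside $I$. Thus $y-z$ is orthogonal to every vector in $P$.

Fix $w \in P$, and put $l = d(a,x)$ and $u = (y-x)/|y-x|$. For small $t>0$, the points
\[
a_t ~=~ x + tlu ~\in~ [x,y] \qquad \mbox{and} \qquad w_t ~=~ x + t(w-x) ~\in~ P
\]
lie a fraction $t$ of the way along $[x,a]$ and $[x,w]$, and both are within distance $\frac{1}{6}$ of $x$. Applying in turn inequality (\ref{similar}), Lemma \ref{local}, and the Cauchy--Schwarz inequality with the unit vector $u$, we obtain
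\begin{equation} \label{chain}
d(a,w) \,\ge\, \frac{d(a_t,w_t)}{t} \,\ge\, |lu-(w-x)| \,\ge\, l - \ip{u}{w-x}.
\end{equation}
Since $y-z$ is orthogonal to $w-x$, the right-hand side equals $d(a,x) + \ip{v}{w-x}$. Hence $v \in \partial d_a^P(x)$.

Finally, $y-z$ is also orthogonal to $x-z$. If $z \ne x$, this gives $\cos(\angle yxz) = |x-z|/|x-y|$, and with it the second expression for $v$.
\end{proof}

The first two inequalities in (\ref{chain}) say a little more than the theorem. On $P$, the distance to $a$ is bounded below by the Euclidean distance to the point $\hat a = x+lu$, with equality at $x$. In an orthant space, $\hat a$ is the ``translated logarithm'' of $a$ studied by Barden and Le \cite[Section 4]{barden}.

\begin{exa}[Folding three squares, continued]
In Example \ref{squares}, take $x = (-\frac{3}{8},0) \in P$ and $a = (\frac{3}{8},-1) \in R$. The geodesic $[x,a]$ is a planar line segment of length $l = \frac{5}{4}$. It leaves $Q$ at $y = (0,-\frac{1}{2})$, so $z = (0,0)$ and $v = (-\frac{3}{5},0)$. In the coordinates of $\R^4$ we have
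\[
x = \big(0,\tfrac{3}{8},0,0\big), \qquad
u = \big(0,-\tfrac{3}{5},\tfrac{4}{5},0\big), \qquad
\hat a = \big(0,-\tfrac{3}{8},1,0\big),
\]
and a planar point $w = (\alpha,\beta) \in P$ becomes $(\beta,-\alpha,0,0)$. The chain (\ref{chain}) yields
\[
d(a,w) ~\ge~ \sqrt{\beta^2 + \big(\tfrac{3}{8}-\alpha\big)^2 + 1}
~\ge~ \tfrac{5}{4} - \tfrac{3}{5}\big(\alpha+\tfrac{3}{8}\big),
\]
which is the subgradient inequality for $v$.
\end{exa}

\end{document}
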